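# Routing Each Permutation Within a Constant Number of Slots of Its Flow Bound in POPS Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The congestion $\lambda(\pi)$ of an optimal fractional multicommodity flow is a lower bound on the number of slots needed to route a permutation $\pi$ on a Partitioned Optical Passive Stars (POPS) network. We prove that, for off-line routing with no bound on local memory, $\lceil\lambda(\pi)\rceil+806$ slots suffice, whatever the size of the network. The optimum of every permutation, which is NP-hard to compute, is thus determined up to an additive constant by a linear program. The proof uses a fixed point theorem; in polynomial time we construct a routing whose excess is logarithmic in the optimum. Routings with at most two hops per packet can be a factor bounded away from 1 slower than the optimum.

## 1. Introduction

A $\mathrm{POPS}(d,g)$ network has $n=dg$ processors, divided into $g$ groups of size $d$. For each ordered pair $(u,v)$ of groups, $u=v$ included, an optical coupler takes a signal from any processor of $u$ to all the processors of $v$. Time is divided into *slots*. In a slot a coupler carries at most one packet, and a processor sends at most one packet, on any of its couplers, and receives at most one.

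Any two processors can communicate in one slot. However, if many packets travel between the same two groups, it pays to send some of them through other groups. Mei and Rizzi [14] give every packet one intermediate stop, and in this way route any permutation in at most $2\lceil d/g\rceil$ slots. For permutations without fixed points this is at most twice the optimum. The factor two can really be lost: if $d=kg$ and each group sends $k$ packets to each group, then $k$ slots are enough.

This raises the question of how many slots a *given* permutation needs. We answer it up to an additive constant. Ignore time, allow packets to be split, and minimize the largest load of a coupler. The resulting lower bound is never more than a constant number of slots away from the truth.

## 2. The Problem and Related Work

Let $\pi$ be a permutation of the processors, known in advance. Processor $i$ holds a packet for processor $\pi(i)$. Packets may be stored, copied and forwarded, but not split or combined. A processor may hold any number of them, a freedom that the routing of [14] does not need. Let $\mathrm{opt}(\pi)$ be the least number of slots in which all packets can be delivered.

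We view the couplers as the *edges* of the complete digraph, with loops, on the set $V$ of groups. A *walk* always has at least one edge. Let $D(s,t)$ be the number of processors $i$ in group $s$ such that $\pi(i)\ne i$ and $\pi(i)$ is in group $t$. A *fractional routing* gives nonnegative weights to finitely many walks, so that those from $s$ to $t$ have total weight $D(s,t)$. The *load* of an edge is the total weight of its traversals. The *flow bound* $\lambda(\pi)$ is the least possible maximum load. It is the value of a linear program of polynomial size. By following the delivered copy of each packet we see that
$$\mathrm{opt}(\pi)\ge\lceil\lambda(\pi)\rceil .$$

Gravenstreter and Melhem [9] characterized the permutations routable in one slot. Sahni [16] treated several structured families, with optimal routings for matrix transpose and, when $g$ is even, vector reversal. The on-line problem is studied in [15] and in the papers cited there. For the optimum of an arbitrary permutation without fixed points, we know of no earlier guarantee better than the factor two of [14].

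In general networks, Leighton, Maggs and Rao [12] schedule given paths in time proportional to congestion plus dilation, and Srinivasan and Teo [17] obtain a constant factor approximation when the paths must be chosen too. Additive bounds are also known. Bertsimas and Gamarnik [3] exceed the flow bound by a term of the order of its square root, with a constant depending on the network. For job shops with unit operations, Bertsimas and Sethuraman [4] exceed the maximum load by at most $(I+2)J$, where $I$ is the number of routes and $J$ their maximum length. On a POPS network these additive terms grow with $g$, whereas ours does not.

Our routings pipeline a static flow, as in Ford and Fulkerson [8], and deliver the packets that do not fit by two-phase routing [19, 14]. Dong, Wang and Yi [7] use this combination for divisible data, in a study of communication volume; on $g$ nodes they set aside $g-1$ rounds of traffic. Here the traffic set aside must take only $O(1)$ slots, and packets are indivisible.

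## 3. Routing a Given Permutation in the POPS Network

Assume that $\pi$ is not the identity, and put $T=\lceil\lambda(\pi)\rceil\ge1$. A *schedule* gives every packet that has to move a walk from its source group to its destination group, with increasing slots along the walk, so that no edge is used twice in a slot. For large $d$ nothing more is needed.

**Fact 1.** *If $d\ge 2g-1$, every schedule can be carried out by the processors.*

*Proof.* Each processor sends at most one first hop and receives at most one last hop. Assign the intermediate stops to processors one at a time. If a packet reaches group $v$ in slot $i$ and leaves it in slot $j$, at most $g-1$ other packets reach $v$ in slot $i$, and at most $g-1$ others leave it in slot $j$. Hence some processor of $v$ is available. ∎

The next fact is the edge-coloring argument of [14]. We call the operation it describes a *transfer*.

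**Fact 2.** *If every group is the start of at most $kg$ packets and the target of at most $kg$ packets, these packets have a schedule of $2k$ slots.*

*Proof.* By König's theorem, the bipartite multigraph joining starts to targets has a proper edge-coloring with colors $(j,m)\in\{1,\dots,k\}\times V$. Send the packets of color $(j,m)$ through group $m$, in slots $2j-1$ and $2j$. ∎

The idea is now the following. When a flow is turned into a schedule of $T$ slots, each positive flow variable causes the loss of a constant number of packets. A basic solution has $O(g^2)$ positive variables. A transfer of constant length can rescue $O(g^2)$ packets, but only if they are evenly spread among the groups, and a basic solution gives no such guarantee. We shall prove that the losses can be made small on average for any weighting of the groups, and then use a fixed point to make them small at all groups at once.

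### 3.1 Getting to Walks Without Valleys

Give each group $v$ a weight $\rho_v>0$. The *height* of an edge $e=(u,v)$ is $h(e)=\max(\rho_u,\rho_v)$. A walk $e_1,\dots,e_l$ has a *valley* if $h(e_j)<\min(h(e_i),h(e_k))$ for some $i<j<k$. The following theorem depends on the network being complete, with equal capacities.

**Theorem 1.** *For any positive weights $\rho$, there is a fractional routing with loads at most $T$ in which no walk has a valley.*

*Proof.* Take a rational fractional routing with loads at most $T$, and multiply it by a common denominator $N$. We get a family with $ND(s,t)$ walks from $s$ to $t$, traversing each edge at most $C=NT$ times. The *variation* of a walk is the sum of the absolute differences of consecutive terms of $0,h(e_1),\dots,h(e_l),0$. Among the finitely many such families, choose one of least total variation. It suffices to show that it has no valley.

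Suppose it has one, and let $\theta=\min(h(e_i),h(e_k))$. Call a group *heavy* if its weight is at least $\theta$, and *light* otherwise. Some walk contains a segment
$$(p_0,m),\ \sigma,\ (m',q_0),$$
where $p_0,q_0$ are heavy and $\sigma$ is a walk from $m$ to $m'$ through light groups only. Let $\alpha,\beta<\theta$ be the first and last heights of $\sigma$, and $\nu$ the sum of the absolute differences of its consecutive heights. The *shortcut* replaces the segment by $(p_0,m'),(m',q_0)$. It lowers the variation by
$$\rho_{p_0}+\rho_{q_0}-|\rho_{p_0}-\rho_{q_0}|+\nu-\alpha-\beta\ \ge\ 2\theta+\nu-\alpha-\beta\ >\ 0. \tag{1}$$
If $m=m'$ it raises no load, a contradiction. So $m\neq m'$.

A *wedge* is a pair of consecutive traversals $(p,w),(w,q)$ in a walk of the original family, with $p,q$ heavy and $w\in\{m,m'\}$. No traversal is in two wedges, and no traversal of the segment is in a wedge. An edge is *full* if it has $C$ traversals in wedges.

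Form a digraph with two nodes $p^+,p^-$ for each heavy group $p$. A wedge from $p$ to $q$ gives an arc $p^+\to q^-$ if it passes through $m'$, and an arc $q^-\to p^+$ if it passes through $m$. Let $A$ and $B$ be the sets of groups whose nodes $p^+$ and $q^-$, respectively, are reachable from $p_0^+$.

We claim that some edge $(p,m')$ with $p\in A$, or some edge $(m,q)$ with $q\in B$, is not full. Otherwise $C|A|$ wedges through $m'$ start in $A$. They all end in $B$, so $C|A|\le C|B|$. Likewise $C|B|$ wedges through $m$ end in $B$, and they all start in $A$. Since the segment also uses $(p_0,m)$, we get $C|B|+1\le C|A|$, which is impossible.

Take a simple path from $p_0^+$ to the node $p^+$ or $q^-$ given by the claim. Make the shortcut, and exchange $m$ and $m'$ in every wedge on the path. The exchanges alter no height, since each edge of a wedge has the height of its heavy end. The changes of load cancel at the inner nodes of the path. Overall, the traversals of $\sigma$ have been released, and either

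- $(p,m')$ has gained a traversal and $(p,m)$ has lost one, or
- $(m,q)$ has gained a traversal and $(m',q)$ has lost one.

If no load exceeds $C$, then (1) contradicts minimality. Otherwise the edge that gained had $C$ traversals originally. One of them was in no wedge, and it has not been touched, because $m\ne m'$.

In the first case this traversal of $(p,m')$ is followed by an edge of height $\gamma<\theta$, or it ends its walk, in which case we put $\gamma=0$. Replace it by $(p,m),\sigma$. The variation rises by
$$(\rho_p-\alpha)+\nu+|\beta-\gamma|-(\rho_p-\gamma)=2\max(\beta,\gamma)+\nu-\alpha-\beta .$$
In the second case replace the traversal of $(m,q)$ by $\sigma,(m',q)$. The rise is $2\max(\alpha,\gamma)+\nu-\alpha-\beta$, where $\gamma<\theta$ is the preceding height, or $0$. In both cases all loads are back to their original values, and the rise is smaller than the drop in (1). This contradicts minimality. ∎

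### 3.2 Getting from a Flow to a Schedule

A *level* is one of the numbers $1,2,4,\dots$ not exceeding $g+1$. For each group $r$ we introduce two copies of the same digraph, the *inward* and the *outward network* with *root* $r$. The nodes are a sink and the pairs $(v,\kappa)$, where $v\in V$ and $\kappa$ is a level. There are two kinds of arcs.

- For all $u,v\in V$ and each level $\kappa$ there is a *link from $u$ to $v$* of level $\kappa$. It goes from $(u,\kappa)$ to $(v,\kappa)$ if $v\ne r$, and from $(u,\kappa)$ to the sink if $v=r$.
- For consecutive levels there is an arc from $(v,\kappa)$ to $(v,2\kappa)$.

Flow may enter at any node $(s,\kappa)$, and it leaves at the sink. In the inward network, a link from $u$ to $v$ *lies over* the edge $(u,v)$, and flow entering at $(s,\kappa)$ *serves* the pair $(s,r)$. The outward network describes walks backwards: the link lies over $(v,u)$, and the flow serves $(r,s)$.

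Consider nonnegative variables for the arc flows, the entering flows, and one slack per edge. Let $P$ be the polytope defined by the following equations:

1. flow is conserved at every node $(v,\kappa)$ of every network;
2. the entering flows that serve $(s,t)$ add up to $D(s,t)$;
3. the flows on the links over an edge, with its slack, add up to $T$.

Let $\varphi(y)=\min(1,4/y)$, with $\varphi(0)=1$. A *plan* for $x\in P$ consists of two things. The first is a set of weights $w_Q\ge0$ on the simple paths $Q$ from a node $(s,\kappa)$ to a sink. The paths serving each pair must have total weight equal to its demand, and $\sum_{Q\ni a}w_Q\le x_a$ must hold for every link $a$.

The second concerns the *loss* $w_Q\varphi(x_a)$ of each path $Q$ at each of its links $a$. If $Q$ starts at group $s$, its root is $r$, and $a$ goes from $u$ to $v$, the plan divides this loss into two nonnegative parts, assigned to $v$ and to $r$. Each part is *charged* to the group it is assigned to, and also to $s$. Let $z_v$ be the total charge of group $v$.

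**Theorem 2.** *Let $K$ be a positive integer. If some $x\in P$ has a plan with $z_v\le Kg$ for all $v$, then there is a schedule of $T+4K+6$ slots.*

*Proof.* The schedule consists of an opening transfer, $T$ central slots, and a closing transfer. Identify the $i$-th central slot with the interval $[(i-1)/T,\,i/T]$.

Tijdeman [18] proved that, for nonnegative rates with sum 1, there is a sequence of labels in which, for every $i$, the number of occurrences of each label among the first $i$ terms differs by less than 1 from $i$ times its rate. For each edge, label its central slots in this way with the links $a$ over it, at rates $x_a/T$, using an idle label for the slack.

For $1\le k\le x_a$, the $k$-th slot labeled $a$ exists and lies in the window $[(k-2)/x_a,(k+1)/x_a]$. Every interval $[\tau,\tau+4/x_a]\subseteq[0,1]$ contains such a window, namely the one with $k=\lceil\tau x_a\rceil+2$. Therefore:

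> (∗) Each subinterval of $[0,1]$ of length $4/x_a$ can be given a slot labeled $a$ that it contains, so that the left endpoints of the intervals given any one slot form a set of measure at most $1/x_a$.

Property (∗) is preserved when time is reversed.

Fix an inward network, with root $r$. We first route its traffic as a fluid. Let $Q$ be a path of positive weight, starting at group $s$, with links $a_1,\dots,a_l$. Spread its mass $w_Q$ uniformly over particles $\tau_1\in[0,1)$, and put
$$\tau_{j+1}=\tau_j+4/x_{a_j}\pmod 1 .$$
Every $\tau_j$ is uniform on $[0,1)$. A particle *wraps* at $a_j$ if $\tau_j+4/x_{a_j}\ge1$. The mass that does so is exactly the loss $w_Q\varphi(x_{a_j})$.

A particle that never wraps crosses each $a_j$ in the slot given by (∗) to $[\tau_j,\tau_{j+1}]$. Consider instead the particles whose last wrap is at $a_j$, a link from $u$ to $v$. The opening transfer takes them from $s$ to $v$ or to $r$, in the proportions of the plan. Those taken to $r$ are delivered. The others cross $a_{j+1},\dots,a_l$ as above. Each particle uses increasing slots, and a slot labeled $a$ carries mass at most $\sum_{Q\ni a}w_Q/x_a\le1$.

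Next we make this integral. Let $b_s$ be the mass starting at $s$ in this network, $o_s$ the mass transferred from $s$, and $c_v$ the mass transferred to $v$. Build a flow network with nodes $[v,i]$ for $v\in V$ and $0\le i\le T$, a source for each group, a hub, and a sink. Its arcs are:

- uncapacitated arcs from source $s$ to $[s,0]$, and from $[v,i-1]$ to $[v,i]$;
- an arc of capacity $\lceil o_s\rceil$ from source $s$ to the hub;
- an arc of capacity $\lceil c_v\rceil$ from the hub to $[v,0]$, or to the sink if $v=r$;
- for each slot $i$ labeled by a link of this network from $u$ to $v$, a unit arc from $[u,i-1]$ to $[v,i]$, or to the sink if $v=r$.

The fluid is a feasible flow with supplies $b_s$. Hence there is an integral flow with supplies $\lfloor b_s\rfloor$, and its paths tell that many packets how to travel.

Do this for all inward networks. Do the same for the outward networks with edges and time reversed, so that they use the closing transfer. Different networks have different labels, so the central slots are free of conflicts. Each pair of groups is served by two networks, whose shares add up to an integer. Thus at most one packet per pair has been left out, and we deliver it in the opening transfer.

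The sums of $o_v$ and of $c_v$ over the inward networks are each at most $z_v$, and rounding up adds at most $g$. So each group is the start of at most $(K+2)g$ packets of the opening transfer, and the target of at most as many. For the closing transfer the bound is $(K+1)g$. By Fact 2 the two transfers take $4K+6$ slots. ∎

### 3.3 Getting to Balanced Charges

The next proof combines Theorem 1 with a count of basic variables, in the manner of [13], and with the price argument for the existence of market equilibria [6].

**Theorem 3.** *Some $x\in P$ has a plan with $z_v\le200g$ for all $v$.*

*Proof.* Let $\Delta=\{\rho\in\mathbb R^V:\rho_v\ge1,\ \sum_v\rho_v=2g\}$. It is a simplex of dimension $g-1$, on which $\rho_v\le g+1$. For a link $a$ from $u$ to $v$ with root $r$, let $\kappa_a$ be its level, and put
$$\mu_a=\min\bigl(\rho_r,\max(\rho_u,\rho_v)\bigr).$$
Call $x\in P$ *$\omega$-adapted* to $\rho$ if

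- $\kappa_a\le\omega\mu_a$ and $\mu_a\le2\omega\kappa_a$ for every link with $x_a>0$;
- $\rho_s\le2\omega\kappa$ whenever positive flow enters at $(s,\kappa)$.

*Step 1: every $\rho\in\Delta$ has a 1-adapted point.* Take the routing of Theorem 1, and consider a walk from $s$ to $t$ with $\rho_s\le\rho_t$. Its last edge has height at least $\rho_t$ and it has no valley. So the numbers $\min(\rho_t,h(e))$ do not decrease along it, and the first is at least $\rho_s$.

Cut the walk at its first arrival in $t$, and place it in the inward network of $t$. Use for each edge $e$ the largest level not exceeding $\min(\rho_t,h(e))$, and let the flow enter at the level of the first edge. If $\rho_s>\rho_t$, do the same with the reversed walk in the outward network of $s$. With the appropriate slacks, this is a 1-adapted point.

*Step 2: a continuous choice on faces of low dimension.* Let $\omega=1.02$. Triangulate $\Delta$ so finely that $\rho_v\le\omega\rho'_v$ for all $v$ whenever $\rho,\rho'$ lie in one simplex. Choose a 1-adapted point for each vertex of the triangulation. For a simplex $S$, let $P_S$ consist of the points of $P$ supported in the union of the supports of the points chosen for its vertices. It is a nonempty face of $P$, all its points are $\omega$-adapted to all $\rho\in S$, and $P_{S'}\subseteq P_S$ when $S'\subseteq S$.

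By induction on $j$, we define a continuous map $\rho\mapsto x(\rho)$ that sends each $j$-dimensional simplex $S$ into the $j$-skeleton of $P_S$, the union of its faces of dimension at most $j$. For $j=0$, take a vertex of $P_S$. For $j>0$, the boundary of $S$ is already mapped into the $(j-1)$-skeleton of $P_S$. The map extends over $S$ because $P_S$ is convex. By cellular approximation [10, Theorem 4.8], the extension can be deformed into the $j$-skeleton without changing it on the boundary.

Thus $x(\rho)$ is $\omega$-adapted to $\rho$ and lies on a face of dimension at most $g-1$.

*Step 3: $x(\rho)$ has a plan with $\rho\cdot z\le200g^2$.* Write $x=x(\rho)$. In the matrix of the equations defining $P$, take the columns of the positive variables. Their kernel has the dimension of the smallest face containing $x$. After deleting at most $g-1$ of them, the rest are therefore independent. A nonzero term in the determinant of a nonsingular square submatrix matches the remaining variables to distinct equations in which they occur.

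A link occurs only in the equation of its edge and in conservation equations of its own network and level. We bound the sum of the levels of the positive links in three parts.

- A link matched to the edge $(u,v)$ has level at most $\omega(\rho_u+\rho_v-1)$. These links contribute at most $3\omega g^2$.
- Fix a network with root $r$ and a group $v$. The links matched to its nodes $(v,\kappa)$ have distinct levels, all at most $\omega\rho_r$, with sum at most $2\omega\rho_r$. Over all networks and groups this gives at most $8\omega g^2$.
- The deleted links contribute at most $(g-1)(g+1)$.

Hence
$$\sum_{a:\,x_a>0}\kappa_a\le12\,\omega g^2. \tag{2}$$

Decompose the flow $x$ into simple paths and cycles, and discard the cycles. Assign each loss wholly to whichever of $v$ and $r$ has smaller weight. For a loss at link $a$, that weight is at most $\mu_a\le2\omega\kappa_a$. The first group $s$ of the path also has $\rho_s\le2\omega\kappa_a$, because levels do not decrease along a path. The total loss at $a$ is at most $x_a\varphi(x_a)\le4$. By (2),
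$$\rho\cdot z\le16\,\omega\sum_{a:\,x_a>0}\kappa_a\le192\,\omega^2g^2\le200g^2 .$$

*Step 4: the fixed point.* Let $Z(\rho)$ be the set of charge vectors $z$ of plans for $x(\rho)$ that satisfy $\rho\cdot z\le200g^2$. It is nonempty by Step 3, and lies in the cube $R=[0,200g^2]^V$. It is convex, since for fixed $x$ the plans form a polytope on which $z$ is linear. The graph of $Z$ is closed, since plans are uniformly bounded and both $\varphi$ and $x(\cdot)$ are continuous.

Let $M(z)$ be the set of maximizers of $\rho\cdot z$ over $\Delta$. The correspondence $(\rho,z)\mapsto M(z)\times Z(\rho)$ on the compact convex set $\Delta\times R$ has nonempty convex values and closed graph. By Kakutani's theorem [11] there is a pair with $\rho\in M(z)$ and $z\in Z(\rho)$. Given $v$, let $\rho'\in\Delta$ be $g+1$ at $v$ and 1 elsewhere. Then
$$g\,z_v\le\rho'\cdot z\le\rho\cdot z\le200g^2. \qquad ∎$$

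### 3.4 The Main Theorem

**Theorem 4.** *In the model of Section 2, every permutation $\pi$ on every $\mathrm{POPS}(d,g)$ network satisfies*
$$\lceil\lambda(\pi)\rceil\le\mathrm{opt}(\pi)\le\lceil\lambda(\pi)\rceil+806 .$$
*In particular, the value $\mathrm{opt}(\pi)$ can be computed in polynomial time up to an additive constant.*

*Proof.* The lower bound was noted in Section 2, and the identity needs no slot. If $d<2g-1$, the routing of [14] uses at most $2\lceil d/g\rceil\le4$ slots. Otherwise, Theorems 3 and 2 give a schedule of $T+806$ slots, and Fact 1 applies. ∎

**Remark 1.** Theorems 1–3 use only that $D$ is a nonnegative integer matrix. If its diagonal is zero, loops can be deleted from all walks. So the same bound holds for any set of packets in a fully connected network that carries one packet per directed edge per round (the congested clique), scheduled off-line.

The fixed point argument does not give a polynomial time construction. We can avoid it at a logarithmic price.

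**Theorem 5.** *For $\pi$ other than the identity, a routing with at most $T+102\lceil\log_2T\rceil+112$ slots, where $T=\lceil\lambda(\pi)\rceil$, can be found in time polynomial in $n$.*

*Proof.* As before, it suffices to find a schedule. Define the networks and $P$ as in Section 3.2, but with a single level. For $x\in P$, let $L_r$ be the total flow on the links of the two networks with root $r$.

Given positive weights $\rho$, take the routing of Theorem 1. Place each walk in the network rooted at its end of *smaller* weight, reversing and cutting it as in Step 1 above. Since there is no valley, every edge of the walk has height at least the weight of the root. Hence
$$\sum_r\rho_rL_r\le T\sum_eh(e)\le2gT\sum_r\rho_r .$$
The possible vectors $L$ form a compact convex set. If none had all coordinates at most $2gT$, strict separation and a small perturbation would give positive weights for which this inequality fails throughout the set. So some $x\in P$ has $L_r\le2gT$ for all $r$, and linear programming finds it.

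A *bundle* is the set of links over an edge, or leaving a node, or entering a node other than a sink. Each link is in at most three bundles. By the theorem of Beck and Fiala [2], any rational vector on the links can be rounded in polynomial time, each coordinate to its floor or ceiling, so that no bundle sum changes by more than 3.

Let $X_0=0$, and let $X_T$ be such a rounding of the link flows of $x$. Recursively, given $X_i\le X_j$ with $j-i\ge2$, put $k=\lfloor(i+j)/2\rfloor$ and let $X_k$ be a rounding of
$$\frac{(j-k)X_i+(k-i)X_j}{j-i}.$$
Then $X_0\le\dots\le X_T$, and every bundle sum of $X_i$ is within $E=3(1+\lceil\log_2T\rceil)$ of that of $ix/T$.

Say that $X_i(a)-X_{i-1}(a)$ *tokens* of link $a$ are due at time $i$. In $\ell$ consecutive times of $\{1,\dots,T\}$, a bundle of flow $y$ has $\ell y/T$ tokens due, up to an error of $2E$. In particular an edge has at most $\ell+2E$. Let each edge serve its due tokens, one per slot, in order of due time. Counting from the start of the current busy period shows that a token due at time $i$ is served in a slot between $i$ and $i+2E$.

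Fix an inward network. At each node $u$ place $\lfloor b_u\rfloor$ packets, where $b_u$ is the flow entering the network there. When a token is served, its link carries a packet of this network if one is waiting at its tail; otherwise the token is wasted. Let $y$ be the flow on the links into $u$. We claim that at most
$$(2E+1)\,y/T+4E \tag{3}$$
packets are left at $u$ after $T+2E$ slots.

If no token leaving $u$ is wasted, at most $b_u+(y+2E)-(y+b_u-2E)=4E$ are left. Otherwise let $j$ be the last slot in which one is wasted, and put $j'=\min(j,T)$. All packets present before slot $j$ have left by its end. At most $(T-j'+2E+1)y/T+2E$ arrive from slot $j$ on, and at least $(T-j')y/T-2E$ leave after it. This proves (3).

For fixed $u$, the values $y/T$ of all inward networks add up to at most $g$. For a fixed network, they add up to at most $2g$. So each group is the start, and the target, of at most $(8E+2)g$ leftover packets. Add the packets omitted by rounding down, at most one per pair. A closing transfer of $2(8E+3)$ slots delivers them all.

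The properties of the tokens are preserved by reversing due times and slots. So the outward networks are handled symmetrically, with an opening transfer of $2(8E+2)$ slots. The total length is $T+34E+10$, as claimed. ∎

### 3.5 Optimality

The additive term in Theorem 4 cannot be removed. Exchanging two groups of a $\mathrm{POPS}(2,3)$ takes two slots, while a detour through the third group gives $\lambda\le1$. Nor can any other polynomial time computation be exact, unless P = NP.

The constructions below use a simple observation. A nonnegative integer matrix $D$ comes from a permutation if its diagonal entries are 0 or 2 and, at each group, the row sum equals the column sum and is at most $d$. Indeed, use a transposition for a diagonal 2, match further processors across groups as prescribed, and fix the rest.

**Proposition 1.** *Deciding whether $\mathrm{opt}(\pi)\le2$ is NP-complete, even when $d=2g$.*

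*Proof.* Membership in NP is clear. Colbourn [5] proved that it is NP-complete to decide whether the edges of a tripartite graph, with classes $A,B,C$, can be partitioned into triangles. We may assume that each vertex has equally many neighbors in the other two classes, as this is necessary. Then any two classes are joined by the same number $M$ of edges.

Take the vertices as groups. For the edges $ab$, $bc$, $ac$ of the graph, with $a\in A$, $b\in B$, $c\in C$, put $D(a,b)=1$, $D(b,c)=1$ and $D(a,c)=3$. Let all other entries be 2. This matrix comes from a permutation with $d=2g$, which moves $2g^2-M$ packets.

In two slots, at most $\sum_{s,t}\min(D(s,t),2)=2g^2-2M$ packets are delivered in one hop. Hence at least $2(2g^2-M)-(2g^2-2M)=2g^2$ hops are made, which is all the capacity. So equality holds. One packet for each edge $ac$ makes two hops, and these packets use exactly the spare slots, one for each edge $ab$ or $bc$. This is a partition into triangles.

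Conversely, given a partition, send one packet along $a,b,c$ for each triangle, send all the others directly in the free slots, and apply Fact 1. ∎

The routing of [14] uses at most two hops per packet. For uniform demands on complete graphs with random capacities, two hops are asymptotically enough [1]. For Theorems 4 and 5 they are not.

**Proposition 2.** *For every positive multiple $N$ of 18, there is a permutation on $\mathrm{POPS}(12N,13)$ with $\mathrm{opt}(\pi)\le N+806$ that needs at least $40N/37$ slots if no packet may make more than two hops.*

*Proof.* Divide the groups into sets $A,B,Z$ of size 3 and $A',B'$ of size 2. For each pattern below take the stated number of walks, divided equally among all choices of groups.

| pattern | walks | pattern | walks |
|---|---|---|---|
| $A\to A'$ | $6N$ | $A\to Z\to B\to A'$ | $3N$ |
| $A\to Z\to A'$ | $6N$ | $B'\to B$ | $6N$ |
| $A\to B'\to A'$ | $4N$ | $B'\to Z\to B$ | $6N$ |
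| $A\to B\to A'$ | $3N$ | $B'\to A\to B$ | $6N$ |

The edges in $A\times B'$ have load $2N/3$, and all other edges used have load $N$. Add one-edge walks until every edge that is not a loop has load $N$. Each group now starts as many walks as it ends, and at most $12N$. So the demands come from a permutation with $\lambda(\pi)\le N$, and Theorem 4 applies.

There are $40N$ packets going from $A$ to $A'$ or from $B'$ to $B$. By checking the five possible classes of the middle group, we see that any walk of at most two edges for such a packet uses an edge of
$$(A\times A')\cup(Z\times A')\cup(B'\times B)\cup(B'\times Z)\cup(A\times B)\cup(B'\times A').$$
This set has $6+6+6+6+9+4=37$ edges, so at least $40N/37$ slots are needed. ∎

## 4. Conclusion

For off-line routing with unrestricted local memory, the time a POPS network needs for a permutation equals the flow bound up to an additive constant. The indivisibility of packets and the ordering of their hops cost a bounded number of slots in total, although routes with more than two hops may be necessary.

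We have not optimized the constant, and the bounds improve on $2\lceil d/g\rceil$ only when $d/g$ is large. We do not know whether a routing with constant excess can be found in polynomial time, nor whether constant excess is possible when each processor stores a bounded number of packets.
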